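# The Smallest Provable Model Provenance Set

Claude

*Autonomous unpublished manuscript*

## Abstract

A provenance audit should return a short list of candidates that contains every source of a target model. Qiu et al. (2026) pose the minimization of this list as their objective, but analyze it only when there are enough prompts to identify the sources. We ask how short the list can be with fewer prompts and an unknown number of sources. For $M$ candidates, $N$ prompts, a small distance gap $\delta$ and score variance $\sigma^2$, let $r=N\delta^2/(2\sigma^2\log M)$. On pools with few sources, the minimax size is $M^{1-o(1)}$ for $r\le 1/4$ and $M^{4\sqrt r(1-\sqrt r)+o(1)}$ for $1/4<r<1$. An auditor who knew that sources were few would need only $M^{1-r+o(1)}$. The optimum is attained by the *Reflected Provenance Set* (RPS), whose cutoff is the mirror image of the smallest observed distances. RPS has finite-sample coverage for bounded scores under arbitrary dependence between candidates. The matching lower bound applies to every procedure, even one that knows the scores are independent.

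## 1 Introduction

A language model can have several sources, through fine-tuning chains or merging, and it can also have none. Qiu et al. (2026) therefore treat provenance as set estimation. They ask for the smallest set of candidates that contains all sources with probability $1-\alpha$, since each listed candidate must later be checked at some cost.

Their Model Provenance Set (MPS) is analyzed for a fixed pool as the number of prompts grows. In that limit the smallest valid set is the true one. The minimization matters when the pool is too large, or the inherited signal too weak, for identification.

In this regime the unknown number of sources becomes the main obstacle. To cover many sources, a list must reach the one that looks least similar by chance. A pool that appears to contain no source may be hiding many. This raises our question: **how many unrelated models must an auditor keep because the number of sources is unknown?**

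Our contributions are as follows:

1. We determine the exponent of the minimax set size as a function of the prompt budget, the true number of sources and the auditor's prior bound on that number.
2. We propose RPS, which attains this exponent without knowing the number of sources, the noise level or the dependence. Its coverage follows from a finite-sample reflection inequality.
3. We apply the results to sparse normal means. With no useful bound on the sparsity, coordinatewise rules (Ning and Cheng, 2020) and Holm's procedure need signals of size $\sqrt{2\log M}$ to discard a fixed fraction of the candidates. We show that the threshold is exactly half this size when signals are few, and we find the limiting profile of the transition.

## 2 Problem Formulation

We use the notation of Qiu et al. (2026). Earlier work is reviewed in Appendix A.

**Model distance scores.** The candidates are indexed by $\mathcal M=\{1,\dots,M\}$. The score $L_{i,t}\in[0,1]$ is the distance between candidate $i$ and the target on prompt $t$. The vectors $(L_{1,t},\dots,L_{M,t})$, $t=1,\dots,N$, are i.i.d., with $M,N\ge2$. Their coordinates may be arbitrarily dependent. Write
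$$\mu_i=\mathbb E L_{i,t},\qquad \bar L_i=\frac1N\sum_tL_{i,t},\qquad d_{i\cdot,t}=L_{i,t}-\frac1M\sum_jL_{j,t}.$$
A *pool* consists of a law for the score vector and a set $\mathcal M^*$ of sources. The other candidates are *unrelated*.

**Definition 2.1 (Honest provenance set).** Fix $\delta>0$ and an integer $1\le K\le M/2$. A pool is *admissible* if $|\mathcal M^*|\le K$ and $\mu_i\le\mu_j-\delta$ for all $i\in\mathcal M^*$ and $j\notin\mathcal M^*$. A possibly randomized set $\hat{\mathcal M}$ is *honest* if
$$\Pr(\mathcal M^*\subseteq\hat{\mathcal M})\ge1-\alpha$$
for every admissible pool.

This is the gap condition of Qiu et al. (2026, Theorem 3.3), with a weak inequality. The auditor chooses $\delta$ as the weakest inheritance that must be covered. The default $K=\lfloor M/2\rfloor$ says only that sources are not a majority.

**Definition 2.2 (Regular pool).** An admissible pool is *regular* with parameters $(\sigma,k,k_0)$ if:

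- the unrelated candidates have a common mean distance $b$;
- $\operatorname{Var}(d_{i\cdot,t})\le\sigma^2$ for all $i$;
- there are at most $k$ sources, and at most $k_0$ of them are *strong*, meaning $\mu_i<b-\delta$.

*Remark 2.3.* Coverage is required on all admissible pools, and size is measured on regular ones. The common mean is the null hypothesis tested by MPS. Some such condition is needed, since a few unrelated candidates lying $\delta$ closer than the rest cannot be told apart from sources. Regularity does not require independence or exchangeability.

**Objective.** We seek the smallest size that an honest set can guarantee on regular pools. Fix $\alpha\in(0,1/2)$ and $\sigma\in(0,1/2]$. Let $M\to\infty$ and $\delta\to0$, with $1\le k\le K$ and
$$\frac{N\delta^2}{2\sigma^2\log M}\to r\in(0,\infty),\qquad k=M^{\gamma+o(1)},\qquad K=M^{\kappa+o(1)},\qquad k_0=M^{o(1)}.\tag{1}$$
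Thus $\gamma$ describes the true number of sources and $\kappa\ge\gamma$ describes the auditor's bound. The main case for provenance is $\gamma=0$, $\kappa=1$. There we may take $k_0=k$, so the sources can have arbitrary strengths.

## 3 Methodology

### 3.1 The design of the cutoff

Suppose that every source has mean distance at most $c$. A valid cutoff must exceed $c$ by the largest upward error among the sources. That error depends on their number and dependence, both of which are unknown.

Large upward errors should come with comparably large downward errors, and these are visible. If no observed distance is below $c-x$, then no source should be far above $c+x$. This suggests reflecting the smallest distance about $c$. One strong source would make that cutoff useless, so we also allow reflection of the $\ell$-th smallest distance at a small extra cost.

### 3.2 Reflection under arbitrary dependence

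Put
$$Z_i=\mu_i-\bar L_i,\qquad \eta=2\Big(\frac{\log M}{N}\Big)^{2/3}.$$
For $A\subseteq\mathcal M$, let $Z_{A,\ell}$ be the $\ell$-th largest of the positive parts $(Z_i)_+$, $i\in A$. Set $Z_{A,\ell}=0$ if $|A|<\ell$.

**Theorem 3.1 (Reflection inequality).** For every nonempty $A\subsetneq\mathcal M$, integer $\ell\ge1$ and $\varepsilon>0$,
$$\Pr\Big(\max_{i\in A}(-Z_i)>Z_{A,\ell}+2\varepsilon+\eta\Big)\le3\ell e^{-2N\varepsilon^2}.$$

The probability bound has no factor $|A|$. The term $\eta$ accounts for skewness. Under (1) it is negligible compared with the union-bound margin $\sqrt{\log M/N}$. The proof is in Appendix C.1.

### 3.3 The reflected provenance set algorithm

Let $\bar L_{(1)}\le\dots\le\bar L_{(M)}$ be the ordered distances. Let $V_i$ be the unbiased sample variance of $d_{i\cdot,1},\dots,d_{i\cdot,N}$. Define
$$\varepsilon_\ell=\sqrt{\frac{\log(8\ell^3/\alpha)}{2N}},\qquad J=\log\frac{16K}{\alpha}.$$

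**Algorithm 1: Reflected Provenance Set (RPS)**

*Input:* the score matrix, gap $\delta$, level $\alpha$ and bound $K$.

1. Let $\hat b$ be the average of the $\lceil M/2\rceil$ largest $\bar L_i$. Set $c=\hat b-\delta+\varepsilon_1$.
2. Compute the reflected margin
$$\rho=\eta+\min_{1\le\ell\le M}\big\{(c-\bar L_{(\ell)})_++2\varepsilon_\ell\big\}.$$
3. Compute the union-bound margins
$$U_i=\sqrt{\frac{2V_iJ}{N}}+\frac{14J}{3(N-1)}+\varepsilon_1.$$

*Output:* $\hat{\mathcal M}=\{i:\bar L_i\le c+\min(\rho,U_i)\}$.

The running time is $O(NM+M\log M)$. Step 3 affects the exponent only when $K$ is small.

**Theorem 3.2 (Coverage guarantee).** RPS is honest for all $M,N\ge2$.

To describe its size, define
$$h=\max\big\{\sqrt\gamma,\ \min(\sqrt\kappa,\,1-\sqrt r)\big\},\qquad \psi=1-(\sqrt r-h)_+^2.\tag{2}$$

**Theorem 3.3 (Asymptotic efficiency).** Under (1), for every sequence of regular pools and every $\epsilon>0$, RPS satisfies
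$$\Pr\big(|\hat{\mathcal M}\setminus\mathcal M^*|\le M^{\psi+\epsilon}\big)\to1.$$
In particular, $\Pr(\hat{\mathcal M}=\mathcal M^*)\ge1-\alpha-o(1)$ if $\psi<0$.

**Theorem 3.4 (Optimality).** Assume (1) and $\psi>0$. For every sequence of honest sets and every $\epsilon>0$, there are regular pools with independent binary scores on which
$$\Pr\big(|\hat{\mathcal M}|\ge M^{\psi-\epsilon}\big)\ge1-\alpha-o(1).$$
If $\gamma=0$, these pools can be taken to have no sources. The conclusion holds even if honesty is required only for independent scores with known source and non-source distributions.

*Remark 3.5 (Minimax size).* On a pool with $k$ sources, an honest set has at least $k$ elements with probability at least $1-\alpha$. Hence
$$\inf_{\hat{\mathcal M}\text{ honest}}\ \sup_{\text{regular pools}}\operatorname{median}|\hat{\mathcal M}|=M^{\max(\gamma,\psi)+o(1)}.$$

The proofs are in Appendices C.2–C.4.

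## 4 Consequences for Auditing

The table gives the optimal number of unrelated candidates retained when $\gamma=0$, up to factors $M^{o(1)}$.

| Auditor's knowledge | $r\le1/4$ | $1/4<r<1$ | $r>1$ |
|---|---|---|---|
| Sources are few ($\kappa=0$) | $M^{1-r}$ | $M^{1-r}$ | none |
| Sources are not a majority ($\kappa=1$) | $M$ | $M^{4\sqrt r(1-\sqrt r)}$ | none |

**An unknown number of sources costs a polynomial factor.** The two rows differ for every $r<1$. Their ratio peaks at $M^{1/3}$, when $r=4/9$. For $1/4<r<1$, the cause is that nearly $M^{(1-\sqrt r)^2}$ sources can be planted undetectably. An honest set must allow for them even when none is present.

**Screening starts at a quarter of the identification budget.** Identification needs about $2\sigma^2\delta^{-2}\log M$ prompts. A polynomial reduction of the pool becomes possible at $\tfrac12\sigma^2\delta^{-2}\log M$ prompts.

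**A prior bound helps only when it is small.** For $\gamma=0$ and $r<1$, the bound $K$ improves the exponent exactly when $\kappa<\min\{r,(1-\sqrt r)^2\}$. A bound of $M^{1/4}$ or more never improves it.

**Unknown dependence does not change the exponent.** The lower bound uses independent scores, while RPS allows any dependence. This matters for provenance, because a parent and a grandparent will usually have correlated scores.

## 5 Applications to Normal Means

Let $X\sim\mathcal N(\theta,\Sigma)$ in $\mathbb R^M$, with $\Sigma_{ii}\le1$. Sources have $\theta_i\ge\Delta$ and unrelated candidates have $\theta_i=0$, so large values now indicate similarity. Write $\lambda=\sqrt{2\log M}$ and $z_\alpha=\Phi^{-1}(1-\alpha)$. Gaussian symmetry gives reflection a simple form.

**Theorem 5.1 (Gaussian reflection).** For every $\Sigma$ and any number of sources, the set
$$\hat{\mathcal M}=\Big\{i:\ \tfrac12\big(X_i+\max_jX_j\big)\ge\Delta-z_\alpha\Big\}\tag{3}$$
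contains all sources with probability at least $1-\alpha$.

If $\Delta=\sqrt r\lambda$ and there are at most $M^{\gamma+o(1)}$ sources, each of mean $\Delta$, then (3) satisfies the bound of Theorem 3.3 with $\kappa=1$. The lower bound of Theorem 3.4 holds in this model with $\Sigma=I$.

Rule (3) uses the quantile for a single test. With few sources of mean $\Delta$, it discards all but $o(M)$ candidates once $r>1/4$.

For comparison, apply Holm's procedure to the hypotheses "$i$ is a source". Its first $M/2$ rejections need $p$-values at most $2\alpha/M$, that is, $X_i\le\Delta-(1-o(1))\lambda$. For every $r<1$ it therefore discards only $o(M)$ candidates.

**Theorem 5.2 (Critical window).** Let $\Sigma=I$ be known, $K=\lfloor M/2\rfloor$, and $\Delta=\lambda/2+x$ for a fixed $x\in\mathbb R$. At $\theta=0$, every honest set satisfies
$$\Pr\big(|\hat{\mathcal M}|/M\ge\Phi(-2x)-\epsilon\big)\ge1-\alpha-o(1)\quad\text{for all }\epsilon>0.$$
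Some honest set has $|\hat{\mathcal M}|/M\to\Phi(-2x)$ in probability at $\theta=0$.

Both proofs are in Appendix C.5.

## 6 Conclusion

We determined the exponent of the smallest honest provenance set and attained it by reflection. With few sources and no useful prior bound, the size is governed by the number of sources that could be present without being detected.

The coverage guarantee holds in finite samples. The size results are asymptotic, and we have not evaluated RPS on language models. The optimal size remains open for a fixed gap $\delta$, and for pools with polynomially many sources of unequal strengths.

## Impact Statement

An honest provenance set may have to contain many unrelated models. Membership in it is a reason for further checking and should not be treated as a finding of infringement.

## A Related Work

**Sets containing a sparse support.** The closest result is Theorem 2.1 of Ning and Cheng (2020). It concerns independent normal observations and rules that decide on coordinate $i$ from $X_i$ alone. To cover up to $K$ signals and discard a fixed fraction of nulls, such a rule needs $\Delta\ge(1-o(1))\sqrt{2\log K}$, however few signals are present. In our notation its threshold is $r=\kappa$. Over all procedures, we find that polynomial reduction begins at $r=\max\{\gamma,\min(\kappa,1/4)\}$, and we determine the size beyond that point.

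Cai and Sun (2017) study screening in a two-group mixture. Verzelen (2012) gives limits on reducing the number of variables in sparse regression. Gao and Stoev (2018) treat exact support recovery.

**Detecting and counting signals.** The undetectability calculation in our lower bound is that of Ingster (1997) and Donoho and Jin (2004). Using indistinguishable alternatives to limit the adaptivity of confidence sets is also standard; see Low (1997). Cai et al. (2007) and Carpentier and Verzelen (2019) study inference on the number of signals itself.

**Adaptive multiple testing.** Covering all sources is familywise error control with the sources as true nulls. Holm (1979) allows arbitrary dependence. The adaptive Bonferroni procedures of Guo (2009) and Finner and Gontscharuk (2009) estimate the number of true nulls, under independence or restricted dependence. We use their procedure, with an extreme tuning parameter, for the upper bound in Theorem 5.2.

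**Maxima of random fields.** The smoothing argument in Theorem 3.1 follows Chatterjee (2005). Chatterjee et al. (2013) show asymptotically that a Gaussian field with a large maximum has many nearly maximal points. Our block argument gives a coarser, finite-sample statement of this kind for bounded scores.

## B Connection to Model Provenance Set

MPS adds a candidate when there is evidence that it is a source. RPS discards a candidate when there is evidence that it is not, as the model confidence set of Hansen et al. (2011) does for inferior models.

The difference matters when $r<1$. On a source-free pool with i.i.d. scores, MPS with $R$ permutations returns a nonempty set with probability at most $\alpha+1/(R+1)$. Inequality (9) below, with $m=0$, then shows that its coverage on some single-source pool is at most $\alpha+1/(R+1)+o(1)$. This regime lies outside the fixed-pool limit considered by Qiu et al. (2026).

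## C Proofs

### C.1 Proof of Theorem 3.1

For $B\subseteq A$, let
$$G_B(z)=\max\big(0,\max_{i\in B}z_i\big),\qquad w(B)=\mathbb E\,G_B(Z),$$
with $G_\emptyset=0$.

*Step 1: changing the sign.* We show that
$$\mathbb E\,G_B(-Z)\le w(B)+\eta.\tag{4}$$
For $\beta>0$, put $F(z)=\beta^{-1}\log(1+\sum_{i\in B}e^{\beta z_i})$. Since $|B|+1\le M$,
$$G_B\le F\le G_B+\beta^{-1}\log M.$$
The third derivative of $F$ in a direction $v$ is $\beta^2$ times the third central moment of a variable with values in $\{0\}\cup\{v_i:i\in B\}$. Its absolute value is therefore at most $2\beta^2\|v\|_\infty^3$.

Write $Z=\sum_tv_t$, where the vectors $v_t=(\mu-L_{\cdot,t})/N$ are independent and centered, with $\|v_t\|_\infty\le1/N$. Change their signs one at a time. Each change compares $\mathbb EF(W+v_t)$ with $\mathbb EF(W-v_t)$, where $W$ is independent of $v_t$.

Expand both about $W$. The linear terms have mean zero, the quadratic terms agree, and each remainder is at most $\beta^2/(3N^3)$ in absolute value. Summing over $t$ gives
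$$\mathbb E\,G_B(-Z)\le w(B)+\frac{\log M}\beta+\frac{2\beta^2}{3N^2}.$$
Taking $\beta=(N^2\log M)^{1/3}$ proves (4).

*Step 2: cutting into blocks.* Let $w^*\ge0$ be the maximum of $\min_jw(B_j)$ over all families of $\ell$ disjoint, possibly empty subsets of $A$. Fix a maximizing family $B_1,\dots,B_\ell$.

Now go through $A$ in order, adding each element to a current block. Close the block as soon as its $w$-value exceeds $w^*$, and start a new one. By the definition of $w^*$, at most $\ell-1$ blocks close.

Detach the last element of each closed block. This partitions $A$ into at most $\ell-1$ detached elements and at most $\ell$ sets $C_j$ with $w(C_j)\le w^*$. All these sets are deterministic.

*Step 3: concentration.* Changing one prompt changes each of $Z_i$, $G_B(Z)$ and $G_B(-Z)$ by at most $1/N$. By McDiarmid's inequality and (4), each of the following bounds fails with probability at most $e^{-2N\varepsilon^2}$:

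- $G_{B_j}(Z)\ge w^*-\varepsilon$, for a given $j$;
- $G_{C_j}(-Z)\le w^*+\eta+\varepsilon$, for a given $j$;
- $-Z_i\le\varepsilon$, for a given detached element $i$.

There are at most $3\ell$ such bounds. Suppose they all hold. The last two kinds give $\max_{i\in A}(-Z_i)\le w^*+\eta+\varepsilon$.

The first kind gives $Z_{A,\ell}\ge w^*-\varepsilon$. This is trivial if $w^*\le\varepsilon$. Otherwise each of the $\ell$ disjoint sets $B_j$ contains a coordinate of size at least $w^*-\varepsilon$. Combining the two inequalities proves the theorem. ∎

### C.2 Proof of Theorem 3.2

We use Theorems 4 and 10 of Maurer and Pontil (2009), rescaled to $[-1,1]$. Let $Y_1,\dots,Y_N$ be i.i.d. in this interval, with unbiased sample variance $V$. Each of the following holds with probability at least $1-q$:
$$\bar Y-\mathbb EY\le\sqrt{\frac{2V\log(2/q)}N}+\frac{14\log(2/q)}{3(N-1)},\qquad
\sqrt V\le\sqrt{\operatorname{Var}Y}+2\sqrt{\frac{2\log(1/q)}{N-1}}.\tag{5}$$

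Assume $\mathcal M^*\ne\emptyset$, and let $b=\min_{j\notin\mathcal M^*}\mu_j$.

*The center.* There are at least $\lceil M/2\rceil$ unrelated candidates, so $\hat b$ is at least their average observed distance. That average is a mean of $N$ i.i.d. variables in $[0,1]$ with expectation at least $b$. By Hoeffding's inequality, outside an event of probability $\alpha/8$,
$$c\ge b-\delta\ge\mu_i\quad\text{for all }i\in\mathcal M^*.$$
In that case $Z_i\le c-\bar L_i$ for every source. Hence $Z_{\mathcal M^*,\ell}\le(c-\bar L_{(\ell)})_+$ for every $\ell\le M$.

*The reflected margin.* Apply Theorem 3.1 to $A=\mathcal M^*$ with $\varepsilon=\varepsilon_\ell$, for each $\ell$. The failure probabilities sum to at most $\frac{3\alpha}8\sum_\ell\ell^{-2}<\frac{5\alpha}8$. Outside these events and the previous one, $\bar L_i-\mu_i\le\rho$ for every source.

*The union-bound margin.* Apply the first bound in (5) to $d_{i\cdot,t}$ for each source, with $q=\alpha/(8K)$. Apply Hoeffding's inequality to $M^{-1}\sum_jL_{j,t}$ with deviation $\varepsilon_1$. Outside events of total probability $\alpha/4$, adding the two bounds gives $\bar L_i-\mu_i\le U_i$ for every source.

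The total failure probability is at most $\alpha$. Otherwise every source satisfies $\bar L_i\le c+\min(\rho,U_i)$. ∎

### C.3 Proof of Theorem 3.3

Put $a=\sqrt r$ and $s=\sigma\sqrt{2\log M/N}$. Then $\delta=(a+o(1))s$ and $s\to0$. Each of $N^{-1/2}$, $\varepsilon_{k_0+1}$, $\eta$ and $J/N$ is $o(s)$.

Let $\bar Z=M^{-1}\sum_iZ_i$ and $D_i=Z_i-\bar Z$. The variable $D_i$ is an average of $N$ independent centered terms, each bounded by 2 and with variance at most $\sigma^2$. For fixed $x>0$, Bernstein's inequality gives, uniformly in $i$,
$$\Pr(D_i\ge xs)\le\exp\Big(-\frac{Nx^2s^2}{2\sigma^2+4xs/3}\Big)=M^{-x^2+o(1)}.\tag{6}$$

Since $\mathbb E|Z_i|\le1/(2\sqrt N)$, we have $\bar Z=o_P(s)$ and
$$\hat b\le b+\frac2M\sum_i|Z_i|=b+o_P(s).$$
Thus $c\le b-as+o_P(s)$.

By (6) and union bounds, every unrelated candidate has $\bar L_i\ge b-s-o_P(s)$. Similarly, every source that is not strong has $\bar L_i\ge b-(a+\sqrt\gamma)s-o_P(s)$. At most $k_0$ candidates remain, so choosing $\ell=k_0+1$ gives
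$$\rho\le\max(1-a,\sqrt\gamma)\,s+o_P(s).$$

The second bound in (5), with $q=M^{-2}$, gives $\max_i\sqrt{V_i}\le\sigma+o_P(1)$. Hence $\max_iU_i\le\sqrt\kappa\,s+o_P(s)$. Because $\gamma\le\kappa$, the two bounds yield
$$\max_i\min(\rho,U_i)\le hs+o_P(s).$$

If $a\le h$, then $\psi=1$ and there is nothing to prove. Otherwise fix $0<x<a-h$. With probability tending to one, every retained unrelated candidate has $D_i\ge xs$. By (6), the expected number of indices with $D_i\ge xs$ is at most $M^{1-x^2+o(1)}$. Choose $x$ with $1-x^2<\psi+\epsilon$ and apply Markov's inequality. ∎

### C.4 Proof of Theorem 3.4

Choose $p\le1/2$ with $p(1-p)=\sigma^2$. Let
$$P=\mathrm{Bernoulli}(p)^{\otimes N},\qquad Q=\mathrm{Bernoulli}(p-\delta)^{\otimes N}.$$
Under $\Pr_A$, the candidates' score columns are independent, with law $Q$ on the source set $A$ and law $P$ elsewhere. This pool is admissible if $|A|\le K$ and regular if $|A|\le k$.

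Let $\Lambda=dQ/dP$, and let $\Lambda_i$ be its value on column $i$. The likelihood ratio of one entry is $1+O(\delta)$, with mean 1 and variance $\delta^2/\sigma^2$. Therefore, for each fixed real $u$,
$$\mathbb E_P\Lambda^u=\Big(1+\frac{u(u-1)\delta^2}{2\sigma^2}+O(\delta^3)\Big)^N=M^{ru(u-1)+o(1)}.\tag{7}$$

Let $\Pr_\pi$ be the mixture in which each candidate belongs to $A$ independently with probability $\pi$. Put $T_y=\{i:\Lambda_i\ge y\}$.

**Lemma C.1.** For every honest set, $y>0$ and integer $m\ge1$,
$$\Pr\nolimits_\pi\big(|T_y\setminus\hat{\mathcal M}|<m\big)\ge1-\alpha-\frac{M\pi}K-(1+\pi y)^{-m}.$$

*Proof.* By honesty and Markov's inequality, $\Pr_\pi(A\subseteq\hat{\mathcal M})\ge1-\alpha-M\pi/K$.

Condition on the data and on the procedure's randomness. The events $\{i\in A\}$ are then independent, with odds $\pi\Lambda_i/(1-\pi)$. So the conditional coverage is at most $\prod_{i\notin\hat{\mathcal M}}(1+\pi\Lambda_i)^{-1}$. When $|T_y\setminus\hat{\mathcal M}|\ge m$, this is at most $(1+\pi y)^{-m}$. Taking expectations proves the claim. ∎

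**Lemma C.2.** For $1\le u\le2$, the laws of the data satisfy
$$\mathrm{TV}(\Pr\nolimits_\pi,\Pr\nolimits_\emptyset)^2\le M\pi^u\,\mathbb E_P|\Lambda-1|^u.$$

*Proof.* The squared Hellinger distance for one column is $\mathbb E_P(\sqrt{1+\pi(\Lambda-1)}-1)^2$. For $v\ge-1$,
$$(\sqrt{1+v}-1)^2\le\min(|v|,v^2)\le|v|^u.$$
Squared Hellinger distance is subadditive over products and bounds $\mathrm{TV}^2$. ∎

We now prove the theorem, writing $a=\sqrt r$.

*Case $h>0$.* Since $\psi>0$, we can choose $h'$ slightly below $\min(h,a)$, then $x$ slightly above $a-h'$, and then a small $\zeta>0$, so that $h'>0$ and
$$0<x<a,\qquad \zeta<h'^2-(a-x)^2,\qquad 1-x^2-\zeta>\max(\psi-\epsilon,0).$$
Set
$$\pi=M^{h'^2-1},\qquad y=M^{2ax-a^2},\qquad m=\lceil M^{1-x^2-\zeta}\rceil.$$
As $h'<h\le\sqrt\kappa$, both $\pi$ and $M\pi/K$ tend to zero. Also $m\to\infty$ and
$$m\pi y\ge M^{h'^2-(a-x)^2-\zeta}\to\infty.$$
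Thus the right side in Lemma C.1 is $1-\alpha-o(1)$.

The limiting exponent $a^2u(u-1)$ in (7) is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, Theorem 2.3.6), $\log\Lambda/\log M$ satisfies a large deviation principle under $P$. Its speed is $\log M$, and its rate is the Legendre transform $v\mapsto(v+a^2)^2/(4a^2)$. Hence
$$P(\Lambda\ge y)\ge M^{-x^2-o(1)}.$$

Under $\Pr_\pi$, the count $|T_y|$ is therefore binomial with mean at least $(1-\pi)M^{1-x^2-o(1)}$. It exceeds $2m$ with probability tending to one. Lemma C.1 now gives
$$\Pr\nolimits_\pi(|\hat{\mathcal M}|>m)\ge1-\alpha-o(1).\tag{8}$$
It remains to pass from the mixture to a regular pool.

If $h=\sqrt\gamma$, then $\Pr_\pi(|A|>k)\le M\pi/k\to0$. By averaging, (8) holds under $\Pr_A$ for some $A$ with $|A|\le k$.

If $h>\sqrt\gamma$, then $h\le1-a$, so $a<1$ and $h'<\min(a,1-a)$. Apply Lemma C.2 with $u=\min(2,1/a)$, using $|\Lambda-1|^u\le1+\Lambda^u$ and (7). The resulting bound is $M^{E+o(1)}$, where
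$$E=1+u(h'^2-1)+a^2u(u-1)=\begin{cases}2h'^2+2a^2-1,&a\le1/2,\\[2pt] \big(h'^2-(1-a)^2\big)/a,&a>1/2.\end{cases}$$
In both cases $E<0$. Hence (8) holds under $\Pr_\emptyset$.

*Case $h=0$.* Here $\psi=1-r$, so $r<1$. Fix $0<\zeta<\frac12\min(\epsilon,1-r)$ and put $y=M^{r+\zeta}$. For a fixed $0<v<\zeta/r$, (7) gives
$$Q(\Lambda>y)\le y^{-v}\,\mathbb E_P\Lambda^{1+v}=M^{v(rv-\zeta)+o(1)}\to0.$$
Under $\Pr_\emptyset$, the variables $\Lambda_i'=\Lambda_i\mathbf 1\{\Lambda_i\le y\}$ are independent, with mean $1-o(1)$ and variance at most $y=o(M)$. Their average tends to 1 in $L^2$.

For any procedure and any $m\ge0$, splitting on the event $\{|\hat{\mathcal M}|>m\}$ gives
$$\frac1M\sum_i\Pr\nolimits_{\{i\}}(i\in\hat{\mathcal M})\le\mathbb E_\emptyset\Big[\frac1M\sum_{i\in\hat{\mathcal M}}\Lambda_i'\Big]+o(1)\le\Pr\nolimits_\emptyset(|\hat{\mathcal M}|>m)+\frac{my}M+o(1).\tag{9}$$
For an honest set, the left side is at least $1-\alpha$. Taking $m=M^{1-r-2\zeta}$ finishes the proof. ∎

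### C.5 Proofs of Theorems 5.1 and 5.2

*Proof of Theorem 5.1.* Write $X=\theta+Z$, where $Z=\Sigma^{1/2}\xi$ and $\xi$ is standard normal. For a nonempty source set $A$, let
$$H(\xi)=\tfrac12\Big(\min_{i\in A}Z_i+\max_{i\in A}Z_i\Big).$$
This function is odd, so $\Pr(H\ge0)\ge1/2$. It is 1-Lipschitz, because each row of $\Sigma^{1/2}$ has norm at most 1.

By Gaussian isoperimetry (Borell, 1975), the $z$-neighborhood of a set of measure at least $1/2$ has measure at least $\Phi(z)$. Thus $\Pr(H\ge-z_\alpha)\ge1-\alpha$. Every $i\in A$ satisfies $\frac12(X_i+\max_jX_j)\ge\Delta+H$, which proves coverage.

For the size, union bounds give $\max_jX_j\le(\max(1,\sqrt r+\sqrt\gamma)+o_P(1))\lambda$. A retained index therefore has $X_i\ge(\sqrt r-h-o_P(1))\lambda$, with $h$ as in (2) for $\kappa=1$. The Gaussian tail bound and Markov's inequality finish the argument as in Appendix C.3.

The lower bound in Appendix C.4 uses only independence and (7). For $P=\mathcal N(0,1)$ and $Q=\mathcal N(\Delta,1)$, we have $\mathbb E_P\Lambda^u=M^{ru(u-1)}$ exactly. ∎

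*Proof of Theorem 5.2.* For the lower bound, define $\pi$ by $M\pi=\exp((\lambda-\Delta)^2/2-\sqrt\lambda)$. Then $M\pi=M^{1/4+o(1)}=o(K)$. Lemma C.2 with $u=2$ gives
$$\mathrm{TV}^2\le M\pi^2e^{\Delta^2}=e^{2x^2-2\sqrt\lambda}\to0.$$
Fix $v>0$ and put $y=\exp(\Delta(2x+v)-\Delta^2/2)$. Then $T_y=\{i:X_i\ge2x+v\}$ and
$$M\pi y=e^{2x^2+v\Delta-\sqrt\lambda}\to\infty.$$
Apply Lemma C.1 with $m=\lceil vM\rceil$, and transfer the conclusion to $\theta=0$ by the total variation bound. With probability at least $1-\alpha-o(1)$,
$$|\hat{\mathcal M}|/M\ge\Phi(-2x-v)-v-o(1).$$
Taking $v$ small proves the lower bound.

For the upper bound, use adaptive Bonferroni. Let $q=\Phi(\Delta-\lambda)$ and $C=\#\{j:X_j>\lambda\}$. Discard $i$ when $\Phi(X_i-\Delta)\le\alpha q/(1+C)$.

Suppose there are $n\ge1$ sources, and fix a source $i$. The count $C$ is at least the number of other sources above $\lambda$. That number is independent of $X_i$ and stochastically dominates $\mathrm{Bin}(n-1,q)$. Hence $i$ is discarded with probability at most
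$$\alpha q\,\mathbb E\frac1{1+\mathrm{Bin}(n-1,q)}\le\frac\alpha n.$$
A union bound shows that the set is honest.

At $\theta=0$, we have $\Pr(C>0)\le M\Phi(-\lambda)\to0$. When $C=0$, the cutoff is
$$\Delta+\Phi^{-1}(\alpha q)=2\Delta-\lambda+o(1)=2x+o(1),$$
because $\Delta-\lambda\to-\infty$. The retained fraction therefore tends to $\Phi(-2x)$ in probability. ∎
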